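# Hardness of 3-Connected $k$-MSTs via Small-Set Expansion, and the Limits of Lagrangean Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak, Roughgarden and Williamson [5] derive constant-factor algorithms for the $k$-MST and $k$-Steiner tree problems by Lagrangean relaxation, and isolate three features of these problems on which the method relies. We consider the version in which $k$ vertices must each have $\ell$ edge-disjoint paths to the root. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that for every fixed $\ell\ge3$ this problem has no constant-factor approximation algorithm. This holds even on a class of unit-cost graphs that has all three features. With unit costs the threshold $\ell=3$ is sharp. We also give two unconditional examples for each $\ell\ge 3$. In one, the exact Lagrangean bound falls short of the optimum by a factor $\Omega(\log n)$. In the other, every multiplier-preserving guarantee relative to the natural LP is $\Omega(\log n)$.

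## 1 Introduction

Let $G=(V,E)$ be an undirected graph with non-negative edge costs $c_e$, a root $r$, and $n$ further vertices. Fix an integer $\ell\geq1$. A subgraph *serves* a vertex $v\ne r$ if it contains $\ell$ edge-disjoint paths from $v$ to $r$. The *$\ell$-connected $k$-MST problem* asks for a cheapest subgraph that serves at least $k$ vertices, and we write $OPT_k$ for its cost. Each edge may be bought once, and the paths may pass through vertices that are not served.

The case $\ell=1$ is the rooted $k$-MST problem. Its first constant-factor algorithm is due to Blum, Ravi and Vempala [3]. The factor was lowered to 3 by Garg [6], to $2+\epsilon$ by Arora and Karakostas [2], to 2 by Garg [7], and recently to below 2 by Gholami et al. [8]. Chudak, Roughgarden and Williamson [5] explained Garg's approach through the Lagrangean technique of Jain and Vazirani [11]. They singled out three features:

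- A single constraint complicates the linear program.
- Moving that constraint into the objective leaves a well-approximable prize-collecting problem.
- The subroutine for that problem, due to Goemans and Williamson [9], loses nothing on the penalty term. It is *Lagrangean multiplier preserving* (LMP).

They asked how far the method reaches, and suggested that the third feature may be its main limitation.

Less is known for higher connectivity. Lau, Naor, Salavatipour and Singh [13] introduced the $(k,\ell)$-subgraph problem, which asks for a cheapest $\ell$-edge-connected subgraph on at least $k$ vertices. For $\ell=2$ they, and independently Chekuri and Korula [4], obtained the ratio $O(\log n\log k)$. Chekuri and Korula raise the question of a constant factor, and point to the missing LMP property as the obstacle. Constant factors are known for every $\ell$ in complete graphs with metric costs [20], and for the prize-collecting problem with arbitrary costs [10].

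As for lower bounds, Lau et al. show that a good algorithm for *large* $\ell$ would give one for the densest $k$-subgraph problem. For fixed $\ell$, the only hardness we know of for the rooted problem is APX-hardness, inherited from the spanning case (see [17]). Amini et al. [1] rule out constant factors for finding a smallest subgraph of minimum degree three. Their problem forbids vertices of degree two, whereas ours allows them.

This paper shows that the constant factors of [5] do not extend to $\ell=3$. Under the Small-Set Expansion Hypothesis of Raghavendra and Steurer [18], and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant factor is achievable for any fixed $\ell\geq 3$. This remains true if the algorithm need only serve a constant fraction of the $k$ vertices.

The cause is not the LMP property. Our instances are $\ell$-edge-connected graphs with unit costs, and on these the Lagrangean subproblem has an LMP algorithm with factor 2. What fails is the last step of the method, which cuts a solution of the right size out of a larger one. Mestre [15] showed that this step can cost a factor $4/3$ in partial covering problems. Here it can cost $\Omega(\log n)$.

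Section 2 gives the linear programs and verifies the three features. Section 3 proves the hardness theorem. Section 4 treats variants, the case $\ell=2$, and the two unconditional examples. Section 5 lists some open questions.

## 2 Two LP Relaxations for Higher Connectivity

Let $x_e$ indicate that the edge $e$ is bought, and $z_v$ that the vertex $v$ is not served. With $\delta(S)$ the set of edges leaving $S$, we obtain the relaxation

$$
\begin{array}{lll}
 & \text{Min}\quad \displaystyle\sum_{e\in E}c_ex_e & \\
 & \text{subject to:} & \\
(kMST_\ell) & \displaystyle\sum_{e\in\delta(S)\setminus B}x_e\ \ge\ (\ell-|B|)(1-z_v) & \forall\, v\in S\subseteq V\setminus\{r\},\ B\subseteq\delta(S),\ |B|<\ell \qquad (1)\\
 & \displaystyle\sum_{v\ne r}z_v\ \le\ n-k & \qquad (2)\\
 & 0\le x_e,\,z_v\le 1. &
\end{array}
$$

The constraints with $B\neq\emptyset$ say that deleting $|B|$ edges destroys at most $|B|$ of the paths; see [10] for strengthenings of this kind. Moving (2) into the objective with a multiplier $\lambda\ge0$, and dropping the constant term, gives the prize-collecting relaxation

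$$
(PC_\ell)\qquad \text{Min}\quad\sum_{e\in E}c_ex_e+\lambda\sum_{v\ne r}z_v\qquad\text{subject to (1) and } 0\le x_e,\,z_v\le1 .
$$

Write $u(F)$ for the number of nonroot vertices that a subgraph $F$ does not serve. On the graphs we will use, the analogue of the Goemans–Williamson theorem is easy.

**Theorem 2.1** Let $G$ be $\ell$-edge-connected with unit costs. For every $\lambda\geq 0$ one can find, in polynomial time, a subgraph $F$ and a feasible dual solution of $(PC_\ell)$ of value $Y$ such that
$$c(F)+2\lambda\, u(F)\le 2Y.$$

*Proof.* Give the dual value $y=\min\{1/2,\lambda/\ell\}$ to each constraint (1) with $S=\{v\}$ and $B=\emptyset$. The load on $x_e$ is at most $2y\le1$ and the load on $z_v$ is $\ell y\le\lambda$. The solution is therefore feasible, and $Y=\ell yn$.

If $\lambda\le\ell/2$, take $F=\emptyset$. Otherwise take an $\ell$-edge-connected spanning subgraph with at most $\ell n=2Y$ edges [16]. ■

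All three features are thus present. The search over $\lambda$ ends with an empty solution and a spanning one. Their convex combination that serves $k$ vertices on average costs at most $\ell k\le 2\,OPT_k$, as in Lemma 3.1 of [5]. It remains only to turn the two solutions into one.

## 3 Hardness of Approximation

We identify a regular, possibly weighted, graph on $[m]=\{1,\dots,m\}$ with its random walk matrix $P$, which is symmetric and stochastic.

**Small-Set Expansion Hypothesis** [18, 19] For every $\eta>0$ there is a $\mu>0$ for which it is NP-hard, given $P$, to distinguish the following cases, where $s=\mu m$ is an integer.

- *Yes:* some $S\subseteq[m]$ with $|S|=s$ has $\mathbf 1_S^\top P\mathbf 1_S\ge(1-\eta)s$.
- *No:* every $S\subseteq[m]$ with $|S|=s$ has $\mathbf 1_S^\top P\mathbf 1_S\le\eta s$.

**Theorem 3.1** Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix integers $\ell\ge3$ and $\alpha\ge64\ell$. Given a simple $\ell$-edge-connected graph $G$, a root $r$ and an integer $k\le n$, no randomized polynomial-time algorithm distinguishes the following cases.

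(a) $G$ has an $\ell$-edge-connected subgraph with at most $64\ell k$ edges, in which at least $k$ vertices have $\ell$ internally vertex-disjoint paths to $r$.

(b) Every subgraph of $G$ with minimum degree at least 2 and at most $\alpha k$ edges has fewer than $k/\alpha$ nonroot vertices of degree at least 3.

Repeatedly deleting vertices of degree at most one does not affect a served vertex, and a served vertex has degree at least 3. So with unit costs, $OPT_k\le64\ell k$ in case (a), while in case (b) serving even $k/\alpha$ vertices costs more than $\alpha k$. Since $\alpha$ is arbitrary, the theorem excludes every constant factor.

We begin with the construction. Let $C\geq 1$ be an integer and put
$$D=20\ell,\qquad \Gamma=\bigl(e^4(2eD)^C\bigr)^C .$$
For an integer $T\ge D$, let $U=[m]\times[T]$. We call $\{u\}\times[T]$ the *cloud* of $u$, and write $\bar x$ for the first coordinate of $x\in U$. The random graph $G_0$ on $U$ contains each pair of distinct vertices $x,y$ as an edge, independently, with probability
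$$p(x,y)=\frac DT\,P(\bar x,\bar y).$$
Every expected degree is at most $D$. Sampling edges between clouds is a familiar way to reduce degrees; compare Trevisan [21].

We must show that in the No case, small subgraphs of $G_0$ have few vertices of degree three or more. For Erdős–Rényi graphs this is a classical first-moment calculation. The difficulty here is that the hypothesis puts no lower bound on $\mu$ in terms of $\eta$. A set of $\mu|U|$ vertices can be chosen in about $(e/\mu)^{\mu|U|}$ ways, which may overwhelm any saving that comes from $\eta$.

We therefore give each of the three paths leaving a branching vertex a weight that pays for one third of the choice of that vertex. This leads to the exponent $2/3$ in the following definition.

For a real $s>0$, say that $P$ *spreads at scale $s$* if the following holds. Whenever $\theta,\omega\in[0,1]^m$ satisfy $\sum_u\theta_u\le Cs$ and $\sum_u\omega_u\le s$, the vector $f$ with $f_u=\theta_u^{2/3}+\omega_u$ satisfies
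$$f^\top P^jf\le s/\Gamma\qquad\text{for all } j\ge1. \tag{3}$$

**Lemma 3.2** There is an $\eta\in(0,1/10]$, depending only on $C$ and $\ell$, with the following property. If $s$ is an integer with $2\le s\le m$, and $\mathbf 1_S^\top P\mathbf 1_S\le\eta s$ for all sets $S$ of size $s$, then $P$ spreads at scale $s$.

*Proof.* We first claim that for any positive integer $L$, and any $g,h\in[0,1]^m$ with coordinate sums at most $Ls$,
$$g^\top Ph\le 9L^2\eta s. \tag{4}$$
The left side is bilinear, and the admissible vectors form a polytope with 0-1 vertices. We may therefore assume that $g$ and $h$ are indicators of sets. Split each set into at most $3L$ parts of size at most $\lfloor s/2\rfloor$. Any two parts lie in a common set of size $s$, so each pair contributes at most $\eta s$. This proves (4).

Now fix an integer $b\ge(8C\Gamma)^2$ and write $f=f'+f''$. Here $f''_u=\theta_u^{2/3}$ if $\theta_u<b^{-3}$, and $f''_u=0$ otherwise. In the Euclidean norm,
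$$\|f''\|^2\le b^{-1}\sum_u\theta_u\le \frac{Cs}b,\qquad \|f'\|\le\|f\|\le\sqrt{Cs}+\sqrt s\le2\sqrt{Cs}.$$

When $\theta_u\ge b^{-3}$ we have $\theta_u^{2/3}\le b\theta_u$. So $f'/2$ lies in $[0,1]^m$ and has coordinate sum at most $bCs$. The same holds for $P^{j-1}f'/2$, since $P$ is doubly stochastic. Using (4) with $L=bC$, and $\|P\|\le1$, we get
$$
f^\top P^jf=f'^\top P^jf'+f'^\top P^jf''+f''^\top P^jf\ \le\ 36b^2C^2\eta s+\frac{4Cs}{\sqrt b}.
$$
With $\eta=1/(72b^2C^2\Gamma)$, each of the last two terms is at most $s/(2\Gamma)$. ■

Put $M=sT$. In the next lemma, $W$ will be the set of neighbors of the root. Call a subgraph $H$ of $G_0$ *bad for $W$* if

- $H$ has at most $CM$ edges,
- every vertex of $H$ outside $W$ has degree at least 2 in $H$, and
- at least $M/C$ vertices outside $W$ have degree at least 3 in $H$.

**Lemma 3.3** Suppose $P$ spreads at scale $s$, and fix $W\subseteq U$ with $|W|\le M$. The probability that $G_0$ has a subgraph that is bad for $W$ is at most $(T+1)^me^{-3M}$.

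*Proof.* The *branch set* of a bad subgraph is its set of vertices outside $W$ of degree at least 3. Its size lies between $M/C$ and $CM$. Fix a set $A\subseteq U\setminus W$ of such a size. We bound the probability that $A$ is a branch set.

Let $\theta_u$ and $\omega_u$ be the fractions of the cloud of $u$ that lie in $A$ and in $W$. Define
$$g(x)=\begin{cases}\theta_{\bar x}^{-1/3}&x\in A,\\ 1&x\in W,\\ 0&\text{otherwise.}\end{cases}$$
The sum of $g$ over the cloud of $u$ is $Tf_u$, where $f_u=\theta_u^{2/3}+\omega_u$. Inequality (3) applies to this $f$.

A *thread* is a path in the complete graph on $U$ with at least one edge, with both ends in $A\cup W$, and with no other vertex in $A\cup W$. We allow the two ends to coincide, in which case the thread is a cycle. A thread $Q$ with $j$ edges and ends $x,y$ has weight
$$w(Q)=\Gamma\,g(x)\,g(y)\,(2D)^{-j}.$$
Bounding the sum over threads by a sum over all walks gives
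$$
\begin{aligned}
\sum_Qw(Q)\Pr[Q\subseteq G_0]
&\le\Gamma\sum_{j\ge1}(2D)^{-j}\sum_{x_0,\dots,x_j\in U}g(x_0)g(x_j)\prod_{i=1}^j\frac DT P(\bar x_{i-1},\bar x_i)\\
&=\Gamma T\sum_{j\ge1}2^{-j}f^\top P^jf\ \le\ M .
\end{aligned}
\tag{5}
$$
In the equality, each of the $j+1$ vertices of the walk contributes a factor $T$, and each of its $j$ edges a factor $D/T$.

Let $Z$ be the sum of $\prod_{Q\in\mathcal Q}w(Q)$ over all families $\mathcal Q$ of pairwise edge-disjoint threads contained in $G_0$. Edge-disjoint threads appear independently, so (5) gives
$$\mathbb E[Z]\le\prod_Q\bigl(1+w(Q)\Pr[Q\subseteq G_0]\bigr)\le e^M. \tag{6}$$

Suppose that $A$ is the branch set of a bad subgraph $H$. Every vertex of $H$ outside $A\cup W$ has degree exactly 2. Hence each edge of $H$ at a vertex of $A$ extends to a unique thread in $H$. The distinct threads obtained in this way are edge-disjoint and have at most $CM$ edges in total.

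Every $x\in A$ occurs at least three times as an end of these threads, counting both ends of a cycle. In particular there are at least $|A|\ge M/C$ threads. Since $g\ge1$ on $A\cup W$, this one family shows that
$$Z\ \ge\ \Gamma^{M/C}(2D)^{-CM}\prod_{x\in A}\theta_{\bar x}^{-1}.$$
By (6) and Markov's inequality, $A$ is a branch set with probability at most
$$e^M\,\Gamma^{-M/C}(2D)^{CM}\prod_{x\in A}\theta_{\bar x}. \tag{7}$$

It remains to sum over $A$. The number of sets with a given vector $\theta$ is at most
$$\prod_u\binom T{\theta_uT}\le\prod_{u:\,\theta_u>0}\Bigl(\frac e{\theta_u}\Bigr)^{\theta_uT}\le e^{CM}\prod_{x\in A}\theta_{\bar x}^{-1},$$
and the last product cancels the one in (7). There are at most $(T+1)^m$ vectors $\theta$. The total is therefore at most
$$(T+1)^me^M(2eD)^{CM}\Gamma^{-M/C}=(T+1)^me^{-3M}. \qquad ■$$

For the Yes case we use two classical facts. A graph of average degree at least $4\ell$ has an $\ell$-vertex-connected subgraph (Mader [14]). An $\ell$-vertex-connected graph on $t$ vertices has an $\ell$-vertex-connected spanning subgraph with at most $\ell(t-1)$ edges (Nagamochi and Ibaraki [16]). We call an $\ell$-vertex-connected subgraph of $G_0$ a *piece*.

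**Lemma 3.4** Let $S\subseteq[m]$ be nonempty with $\mathbf 1_S^\top P\mathbf 1_S\ge0.9|S|$, and let $X=S\times[T]$. With probability at least $1-2e^{-|X|/2}$, the graph $G_0[X]$ contains vertex-disjoint pieces that cover more than $|X|/16$ vertices.

*Proof.* The expected number of edges inside $X$ is at least $\frac D2(T-1)\mathbf 1_S^\top P\mathbf 1_S\ge D|X|/3$. By the Chernoff bound there are at least $D|X|/4$ such edges, except with probability $e^{-D|X|/96}$.

A fixed $Y\subseteq X$ with $|Y|\le|X|/16$ meets at most $D|X|/16$ edges in expectation. By the Chernoff bound and a union bound, every such $Y$ meets at most $D|X|/8$ edges, except with probability $2^{|X|}e^{-D|X|/48}$. As $D\ge60$, both failure probabilities are at most $e^{-|X|/2}$.

Assume that neither failure occurs. Take a maximal family of vertex-disjoint pieces in $G_0[X]$, and let $Y$ be the set they cover. By Mader's theorem, $X\setminus Y$ spans at most $2\ell|X|=D|X|/10$ edges. So $Y$ meets at least $D|X|/4-D|X|/10>D|X|/8$ edges, which forces $|Y|>|X|/16$. ■

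*Proof of Theorem 3.1.* We choose the constants in the following order. Set $C=128\alpha$, take $\eta$ from Lemma 3.2, and take $\mu$ from the hypothesis. Put $\tau=\mu/(100C)$. Choose an integer $R$ such that a binomial variable with parameters $R$ and $\tau$ is less than $\ell$ with probability at most $1/100$. Finally let $T$ be a multiple of 64 with
$$T\ge3200RD^R/\mu\qquad\text{and}\qquad\ln(T+1)\le\mu T.$$
None of these depends on the input $P$. We may assume $s=\mu m\ge2$. Let $M=sT$ and $k=M/64$.

Sample $G_0$. Independently, place each vertex of $U$ in $W$ with probability $\tau$, and join a new root $r$ to every vertex of $W$. Then, as long as the graph has a cut with fewer than $\ell$ edges, discard the side not containing $r$. Call the result $G$. It is either $\ell$-edge-connected or the single vertex $r$, and it retains every $\ell$-edge-connected subgraph that contains $r$.

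If $G$ has fewer than $k$ nonroot vertices, we answer No. Otherwise we run the supposed algorithm, answering Yes for (a) and No for (b).

*The No case.* Since $\mathbb E|W|=M/(100C)$, we have $|W|\le M/C$ with probability at least $0.99$. Given such a $W$, Lemmas 3.2 and 3.3 show that a bad subgraph exists with probability at most $(T+1)^me^{-3M}\le e^{-2M}$.

Suppose that a subgraph $H$ violates (b). Deleting $r$ from $H$ changes no degree outside $W$. What remains has at most $\alpha k\le CM$ edges. It has at least $k/\alpha-|W|\ge 2M/C-M/C$ vertices outside $W$ of degree at least 3, so it is bad for $W$. Hence (b) holds with probability at least $0.9$.

*The Yes case.* Let $S$ be the promised set. Except with probability $2e^{-M/2}$, Lemma 3.4 gives disjoint pieces in $S\times[T]$ that cover more than $M/16$ vertices. We choose them as a function of $G_0$ alone.

Call a piece *small* if it has fewer than $R$ vertices, and *large* otherwise. A small piece contains a cycle of length less than $R$. The expected number of cycles of length $j$ in $G_0$ is at most $mT\cdot D^{j-1}\cdot D/T=mD^j$. So with probability at least $0.99$ there are at most $100mD^R$ cycles of length less than $R$. The small pieces then cover at most $100RmD^R\le M/32$ vertices, and the large ones cover at least $M/32$.

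Now expose $W$. A large piece has fewer than $\ell$ vertices in $W$ with probability at most $1/100$. By Markov's inequality, with probability at least $0.98$ the large pieces that have at least $\ell$ vertices in $W$ cover at least $M/64=k$ vertices.

In each such piece $K$, keep an $\ell$-vertex-connected spanning subgraph with at most $\ell(|V(K)|-1)$ edges, and add edges from $r$ to $\ell$ distinct vertices of $K$. The result is $\ell$-vertex-connected. The union of these graphs is $\ell$-edge-connected and contains $r$, so it lies in $G$. It has at most $\ell M=64\ell k$ edges. Hence (a) holds with probability at least $0.9$.

The supposed algorithm thus decides an NP-hard problem with bounded error in polynomial time, and $\mathrm{NP}\subseteq\mathrm{BPP}$. ■

## 4 Extensions

Theorem 3.1 covers two other versions of the problem. The subgraph in case (a) remains feasible if the paths must be internally vertex-disjoint. It is also feasible for the unrooted $(k,\ell)$-subgraph problem of [13]. Case (b) concerns only degrees, so it applies to both versions. Under the same assumptions, neither has a constant-factor algorithm for any fixed $\ell\ge3$, even with unit costs.

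With unit costs the condition $\ell\ge3$ cannot be weakened. For $\ell=1$, any tree with $k$ edges that contains $r$ is optimal. For $\ell=2$, a standard ear argument suffices.

**Proposition 4.1** The 2-connected $k$-MST problem with unit costs has a 3-approximation algorithm.

*Proof.* We grow a 2-edge-connected subgraph with vertex set $X$, starting from $X=\{r\}$. An *ear* is a path or cycle with its ends in $X$ and with $i\ge1$ other vertices, all outside $X$. It has $i+1\le2i$ edges. While $X$ has fewer than $k$ nonroot vertices, add a shortest ear. One can be found by contracting $X$ and computing a shortest cycle, other than a loop, through the contracted vertex.

In an optimal solution, the 2-edge-connected component of $r$ has at least $k$ nonroot vertices. At each step it therefore has an edge leaving $X$. This edge lies on a cycle of the optimal solution, so some ear has at most $OPT_k$ edges. The ears before the last have fewer than $2k\le2\,OPT_k$ edges in total, and the last has at most $OPT_k$. ■

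We next measure the loss in the final step of the method, with no complexity assumption. If the prize-collecting problem could be solved exactly, the resulting lower bound on $OPT_k$ would be
$$LB_k=\max_{\lambda\ge0}\ \min_F\ \bigl(c(F)+\lambda\,(u(F)-(n-k))\bigr).$$
For $\ell=1$, the argument of [5] shows that $OPT_k$ is at most a constant times $LB_k$ plus the largest distance to the root. This fails for $\ell\ge3$.

**Theorem 4.2** Fix $\ell\ge3$. For all large $n$ there is an instance, with parallel edges at the root and $k=n^{1/2-o(1)}$, in which each single vertex can be served at cost $\ell\ln^2n$, and yet
$$LB_k\le2\ell k\qquad\text{and}\qquad OPT_k=\Omega(k\log n).$$

*Proof.* Use the construction of Section 3 with $m=1$ and $T=n$, so that $G_0$ is an Erdős–Rényi graph with edge probability $D/n$. Give its edges cost 1, and join $r$ to every vertex by $\ell$ parallel edges of cost $\ln^2n$. Put
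$$s=n^{-1/2},\qquad M=\sqrt n,\qquad C=\lfloor\gamma\sqrt{\ln n}\rfloor,\qquad k=\lceil2M/C\rceil .$$
Since $\ln\Gamma=4C+C^2\ln(2eD)$, we can choose the constant $\gamma>0$ so that $4C^{4/3}\Gamma\le n^{1/6}$ for large $n$. The scalar $f$ in (3) then satisfies $f^2\le4(Cs)^{4/3}\le s/\Gamma$. So $P=(1)$ spreads at scale $s$.

There are at most $e^{2M}$ sets $W$ of size at most $M/\ln n$. By Lemma 3.3, with probability $1-o(1)$ none of them has a bad subgraph.

Consider a solution of cost at most $CM$. Its root edges reach a set $W$ of size at most $CM/\ln^2n\le M/\ln n\le M/C$. If it served $k$ vertices, then repeatedly deleting vertices of degree at most one, and finally $r$, would leave a subgraph that is bad for $W$. Hence $OPT_k>CM=\Omega(k\log n)$.

For the other bound, Lemma 3.4 gives, with probability $1-o(1)$, disjoint pieces covering $n'>n/16\ge k$ vertices. A piece on $t$ vertices has at least $3t/2$ edges. The probability that there is a piece with at most $\ln^2n$ vertices is thus at most
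$$\sum_{1\le t\le\ln^2n}n^t\,(t^2D/n)^{3t/2}=o(1).$$
Sparsify each piece and attach it to $r$ by $\ell$ edges, as in Section 3. This serves $n'$ vertices at cost at most $2\ell n'$. For any $\lambda$, average the Lagrangean objective over this solution, with weight $k/n'$, and the empty solution. The terms in $\lambda$ cancel, so $LB_k\le2\ell k$. ■

The guessing steps of [2, 6] do not repair this example. No vertex is far enough from the root to be deleted, and forcing as many as $k/\ln^2n$ guessed vertices to be served raises the bound by at most $\ell k$.

Finally, outside the class of Theorem 2.1 the LMP property fails as well. The closest earlier result we know is that of Könemann et al. [12], who proved a lower bound of 4 on LMP guarantees relative to the prize-collecting Steiner forest LP.

**Theorem 4.3** Fix $\ell\ge3$. For infinitely many $n$ there are an instance with costs in $\{0,1\}$ and a multiplier $\lambda$ with the following property. If $Y$ is the optimal value of $(PC_\ell)$, $\beta>0$, and some subgraph $F$ satisfies $c(F)+\beta\lambda\,u(F)\le\beta Y$, then $\beta=\Omega(\log n)$.

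*Proof.* Take a complete $\ell$-ary tree of depth $h$ whose edges cost 0. Join each leaf to a new root $r$ by an edge of cost 1, and let $\lambda=2\ell/h$.

Set $x_e=1$ on tree edges and $x_e=\ell^{-h}$ on root edges. Set $z_v=1$ on leaves, and $1-z_v=\ell^{-(j+1)}$ for an internal vertex $v$ of depth $j$. To check (1) for such a $v$, pick a uniformly random leaf below each child of $v$, and route a path from $v$ to $r$ through that leaf. These $\ell$ paths are edge-disjoint, so they use at least $\ell-|B|$ edges of $\delta(S)\setminus B$. Each edge $e$ is used with probability at most $x_e/(1-z_v)$, and taking expectations gives (1).

Each of the $h$ internal levels contributes $1/\ell$ to $\sum_v(1-z_v)$. Therefore
$$Y\le1+\lambda(n-h/\ell)=\lambda n-1.$$

Now let $F$ buy the root edges of $t$ leaves. A served vertex has degree at least 3 in the minimal subtree connecting these leaves, so $F$ serves at most $t$ vertices. The assumed inequality gives $t+\beta\lambda(n-t)\le\beta(\lambda n-1)$, that is, $t(\beta\lambda-1)\ge\beta$. Hence $\beta>1/\lambda=h/(2\ell)$. ■

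## 5 Conclusion

The method of [5] uses a fourth property of trees: a tree can be divided into parts of any prescribed size at proportional cost. A 3-connected graph can be cheap per vertex as a whole while all its small subgraphs consist almost entirely of long paths. Under the assumptions of Theorem 3.1, no efficient algorithm can tell whether such a graph hides a small dense part, even though the other three features are present.

We leave three questions. Can the assumptions of Theorem 3.1 be weakened to $\mathrm P\ne\mathrm{NP}$? Can the logarithmic gap of Theorem 4.2 be turned into logarithmic hardness? Does the 2-connected problem with general costs admit a constant factor? Our argument says nothing about the last of these, since it needs three paths at every served vertex.
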